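# How Many Parameters Does Rotation Augmentation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuous symmetry group, data augmentation is carried out by a sampler that turns a few random real parameters into a transformation. Existing theory counts the transformations needed for a fixed model. We ask instead: *How many parameters must a smooth sampler have in order to stand in for full augmentation for all models at once?* The rotation group of $\mathbb R^d$ has dimension $d(d-1)/2$, and its orbits have dimension $d-1$. We prove that the answer is $d+(1+o(1))\sqrt{d/2}$. With this many parameters, every augmented loss can be kept within a factor $1\pm\epsilon$ of its fully augmented value. Below this threshold no constant factor is possible, even for least squares with polynomial models. For the risk of the spectral density estimator alone, $d$ parameters suffice at all degrees simultaneously. The lower bound uses topological K-theory, and the upper bound uses rational singularities.

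**Keywords:** data augmentation, rotation invariance, spherical harmonics, K-theory, rational singularities

## 1. Introduction

Tahmasebi, Weber and Jegelka (2025) asked when augmenting with part of a group is as good, up to constant factors, as augmenting with all of it. The full version of their work gives an answer for projection estimators (Tahmasebi et al., 2026). If the feature space has dimension $r$ and contains $r_{\rm inv}$ independent invariants, then about $r/r_{\rm inv}$ random transformations are enough.

For rotations, this number grows without bound with the capacity of the model. Yet augmentation is attractive because it can be designed without knowing the model. In practice one fixes a sampler, which draws some angles or Lie algebra coordinates and returns a transformation, and one uses it with any model. The part of the group being used is then a parametrized family, and its natural size is its dimension.

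This leads to our question: *How small can the dimension of the family be, if it has to match full augmentation whatever the model?* A single data point has an orbit of dimension $d-1$, so that many parameters are necessary. The difficulty is that one family must serve every data point. For topological reasons, there is some data point at which many parameters have no first-order effect, and the augmented copies of that point pile up. We determine asymptotically how many extra parameters are needed to prevent this.

Our contributions are the following:

- We show that matching all fully augmented losses takes $d+(1+o(1))\sqrt{d/2}$ parameters. The same count gives every accuracy $\epsilon>0$.
- We show that matching the risk of the spectral estimator at all degrees is cheaper. It takes exactly $d$ parameters whenever $d$ is not a power of two.
- As a tool, we prove that real linear spaces of matrices must drop rank almost as far as complex ones do.

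**Note.** Earlier work, and the sources of the tools we use, are discussed in Appendix A.

## 2. Problem Formulation and Main Results

Let $d\ge2$, and let $G=O(d)$ act on the first $d$ coordinates of $\mathcal X=\mathbb S^{d}\subset\mathbb R^{d+1}$. The invariant densities are the axially symmetric ones. The extra coordinate serves only to make estimation nontrivial, since every orbit is a point or a scaled copy of the equator $\mathbb S^{d-1}$. Groups and spheres carry their uniform probability measures. We write $\mathcal F_k$ for the polynomials of degree at most $k$ on $\mathcal X$.

**Augmentation schemes.** An *$m$-parameter scheme* is the law $\mu$ of $g=\Phi(z)$, where $\Phi:U\to G$ is a $C^2$ map on an open set $U\subseteq\mathbb R^m$ and $z$ has a continuous density $w$ on $U$. Examples include products of $m$ plane rotations by uniform angles, and exponentials of Gaussian combinations of $m$ generators. The set $U$ need not be connected, so a finite mixture of $m$-parameter schemes is again one.

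**Matching every loss.** We call $\mu$ *loss-comparable* if there are constants $c_1,c_2>0$ such that

$$c_1\,\mathbb E_{g\sim G}\,\mathcal L(gx)\ \le\ \mathbb E_{g\sim\mu}\,\mathcal L(gx)\ \le\ c_2\,\mathbb E_{g\sim G}\,\mathcal L(gx) \tag{1}$$

for all $x\in\mathcal X$ and all continuous $\mathcal L\ge0$. Summing (1) over a dataset shows that, in any model class, a minimizer of the partially augmented objective minimizes the fully augmented one up to the factor $c_2/c_1$. Let $m_{\rm loss}(d)$ be the least number of parameters of such a scheme.

**Matching the spectral risk.** Take $n$ i.i.d. samples $x_i$ from a bounded invariant density $f^\star$, and let $\phi$ be the vector of an orthonormal basis of $\mathcal F_k$. The augmented spectral estimator $\hat f_\mu$ has coefficient vector $\frac1n\sum_i\mathbb E_{g\sim\mu}\phi(gx_i)$. Full augmentation gives $\hat f_G$. The excess risk $\mathcal R$ is the expected squared $L^2$ distance to the projection of $f^\star$ onto $\mathcal F_k$. For the uniform density, $\mathcal R(\hat f_G)=k/n$. We call $\mu$ *risk-comparable* if, for some constant $C$,

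$$\mathcal R(\hat f_\mu)\le\mathcal R(\hat f_G)+C\,\|f^\star\|_\infty\,\frac kn\qquad\text{for all }k,\ n,\ f^\star. \tag{2}$$

Let $m_{\rm risk}(d)$ be the least number of parameters of such a scheme.

> How far above the orbit dimension $d-1$ are $m_{\rm loss}(d)$ and $m_{\rm risk}(d)$?

**Theorem 1** *For every $d\ge2$,*

$$d+\sqrt{d/2}-\tfrac14\log_2d-4\ \le\ m_{\rm loss}(d)\ \le\ d+\sqrt{d/2}+\mathcal O\big((d\log d)^{1/3}\big).$$

*More precisely:*

*(a) If a scheme has fewer parameters than the left side, then there are $x\in\mathcal X$, $c>0$ and $f_k\in\mathcal F_k$ such that, for all large $k$,*

$$\mathbb E_{g\sim\mu}f_k(gx)^2\ \ge\ c\sqrt k\ \mathbb E_{g\sim G}f_k(gx)^2>0 .$$

*(b) There is an $m$, at most the right side, such that for every $\epsilon\in(0,1)$ some $C^\infty$ scheme on $SO(d)$ with $m$ parameters satisfies (1) with $c_1=1-\epsilon$ and $c_2=1+\epsilon$.*

The spectral risk averages over the position of a data point in its orbit, and this removes the square-root term.

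**Theorem 2** *For every $d\ge2$ we have $m_{\rm risk}(d)\in\{d-1,d\}$, and with $d$ parameters the constant in (2) can be made arbitrarily small. Moreover, $m_{\rm risk}(d)=d$ if $d$ is not a power of two, and $m_{\rm risk}(d)=d-1$ if $d\in\{2,4,8\}$.*

> One parameter beyond the orbit dimension recovers the statistical benefit of full augmentation for spectral estimation. A model-agnostic guarantee costs about $\sqrt{d/2}$ more.

**Proof sketch.** Write $m=d-1+e$. Property (1) says that the density of $\Phi(z)x$ on the orbit is bounded above and below, uniformly in $x$.

Suppose that the derivative of $z\mapsto\Phi(z)x$ misses $c$ directions of the orbit at some point. Its kernel then has dimension $e+c$. Along the kernel, a step of length $\sqrt\delta$ moves the image by only $\mathcal O(\delta)$. So some cap of radius $\delta$ receives at least order $\delta^{(e-c)/2}$ times its fair share of mass. A bounded density therefore requires $c\le e$ at every $x$.

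Matrices that miss $c$ directions have codimension $c(e+c)$, while $x$ has $d-1$ degrees of freedom. Setting $c\approx e$ predicts the threshold $2e^2\approx d$. Two steps turn this count into a proof.

For the lower bound, the degenerate point $x$ must be real, which a dimension count does not guarantee. We find it by computing an Euler class in K-theory.

For the upper bound, degenerate points are unavoidable and must be shown to be harmless. We take the Cayley transform of a skew matrix that depends polynomially on the parameters. Generic quadratic terms spread the mass in almost all the missing directions, and a few multilinear terms handle the rest. A Fourier estimate then shows that the fibers have rational singularities, which makes the density continuous. Mixing rotated copies makes it nearly constant.

**Remark 3** *The direct way to get a smooth density is to make $z\mapsto\Phi(z)x$ a submersion for all $x$. This produces a nonsingular bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^{m+1}$, so nonimmersion theorems for projective spaces force $m\ge 2d-\mathcal O(\log d)$ (Davis, 1984). Tolerating singularities thus saves about half of the parameters.*

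**Note.** We do not determine $m_{\rm risk}(d)$ for $d=16,32,\dots$, or the number of parameters needed for exact equality in (1). The lower bound in Theorem 1 uses the second derivative of $\Phi$, so it does not cover samplers that are merely Lipschitz. Our constructions give no explicit bound on the number of mixture components.

## Appendix A. Related Work

Chen et al. (2020) treat augmentation as averaging over a group. The comparison of partial with full augmentation, and the spectral setting used here, come from Tahmasebi et al. (2025, 2026). Tahmasebi and Weber (2025) separate approximate from exact averaging for finite groups. Klintebäck et al. (2026) compare random rotations with quadrature rules for polynomial models. These results on partial augmentation count group elements. Parametrized samplers appear, for example, in Benton et al. (2020), but we know of no earlier study of how many parameters they need. Dym et al. (2024) find topological obstructions of a different kind, for canonicalization.

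Lemma 5 belongs to the study of real matrix spaces of large rank. Adams et al. (1965) treat spaces of invertible matrices, Rees (1996) obtains topological bounds for large rank, and Falikman et al. (2002) use the parity of the number of plane partitions in a box. Our lemma needs only the 2-adic valuation of such a number, and so it applies in every dimension.

The link between rational singularities and continuous densities, and the method of checking it by degeneration, are due to Aizenbud and Avni (2016). The real case is due to Reiser (2018). Lemma 4 is a known converse (compare Glazer et al., 2022), and we include its short proof. The idea that adding independent copies of a map improves its singularities is from Glazer and Hendel (2019).

## Appendix B. Background

Throughout, $p=d-1$, and $\sigma$ is the uniform measure on $\mathbb S^{d-1}$. Implied constants may depend on $d$ and on the scheme. The Cayley transform of a skew matrix $A$ is

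$$\operatorname{Cay}(A)=2(I-A)^{-1}-I\in SO(d).$$

### B.1. K-theory

We use three standard facts (Adams, 1962; Atiyah, 1967).

1. $K(\mathbb{RP}^{d-1})=\mathbb Z[L]/\big(L^2-1,\ 2^f(L-1)\big)$, where $f=\lfloor(d-1)/2\rfloor$ and $L$ is the complexified tautological bundle.
2. For compact $X$, $K(X\times\mathbb{CP}^{a-1})=K(X)[H]/\big((H-1)^a\big)$, where $H$ is the tautological bundle.
3. If the duals of complex line bundles $E_1,\dots,E_N$ have sections with no common zero, then $\prod_j(1-E_j)=0$, because the Koszul complex is exact.

We also use MacMahon's formula in determinant form (Stanley, 1999, Sections 7.16 and 7.21). For integers $1\le h\le\alpha\le\beta$,

$$\det\left[\binom{\beta}{\alpha-h-i+j}\right]_{i,j=1}^h=\prod_{i=1}^h\ \prod_{j=1}^{\beta-\alpha+h}\frac{\alpha-h+i+j-1}{i+j-1}. \tag{3}$$

### B.2. Rational Singularities

A morphism $\Psi:X\to Y$ of smooth varieties in characteristic zero is *FRS at a point* if it is flat there and the scheme-theoretic fiber through the point has a rational singularity there. For smooth $X$ and $Y$, flatness means that the fiber has local dimension $\dim X-\dim Y$. We use the following results.

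**Openness** (Elkik, 1978). The set of points at which $\Psi$ is FRS is Zariski open.

**Continuity** (Reiser, 2018). If $\Psi$ is defined over $\mathbb R$ and is FRS everywhere, then it pushes each smooth compactly supported measure on $X(\mathbb R)$ forward to a measure with a continuous density on $Y(\mathbb R)$.

**Kempf's criterion** (Kempf et al., 1973). A reduced Cohen–Macaulay complex scheme $Z$ of finite type, with resolution $\pi:\tilde Z\to Z$, has rational singularities if and only if $\pi_*\omega_{\tilde Z}=\omega_Z$.

**Lemma 4** *Let $F:\mathbb C^N\to\mathbb C^c$ be polynomial with $F(0)=0$. Suppose that the image under $F$ of a standard complex Gaussian has a bounded density. Then the scheme $Z=F^{-1}(0)$ has pure codimension $c$ and rational singularities.*

**Proof** On each bounded set, $\operatorname{vol}\{|F|<\delta\}=\mathcal O(\delta^{2c})$.

Every component of $Z$ has some codimension $c'\le c$. Its tubular neighborhood contributes volume $\gtrsim\delta^{2c'}$, so $c'=c$. If $dF$ had rank less than $c$ along the component, we could widen the tube to radius $\sqrt\delta$ in one complex normal direction. That would give volume $\gtrsim\delta^{2c-1}$, a contradiction. Hence $Z$ is a generically smooth complete intersection. It is therefore reduced and Cohen–Macaulay, and the residue form $\Omega=dz/dF$ generates $\omega_Z$.

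Near smooth points of $Z$, the measures $\delta^{-2c}\mathbf 1_{\{|F|<\delta\}}\operatorname{vol}$ converge to a positive multiple of $|\Omega|^2$. The volume bound thus makes $\Omega$ square integrable on bounded parts of the smooth locus. A locally square integrable meromorphic top form on $\tilde Z$ has no poles. So $\pi^*\Omega$ is regular, and Kempf's criterion applies. ■

## Appendix C. Proof of Theorem 1

### C.1. Real Matrix Spaces Drop Rank

**Lemma 5** *Let $a\le b$ be even, and let $1\le h\le a/2$ be an integer. Let $x\mapsto M_x$ be a linear map from $\mathbb R^d$ to the real $b\times a$ matrices. If*

$$2h\,(b-a+2h+1+\log_2b)<d,$$

*then $\dim\ker M_x\ge2h$ for some $x\neq0$.*

Over $\mathbb C$, the sharp condition is $2h(b-a+2h)<d$.

**Proof** Suppose that there is no such $x$. At a point $([x],[v_1],\dots,[v_h])$ of $\mathbb{RP}^{d-1}\times(\mathbb{CP}^{a-1})^h$, consider

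$$M_xv_i\quad(1\le i\le h),\qquad v_i^\top v_j\quad(i\le j),\qquad v_i^\top\bar v_j\quad(i<j).$$

These are sections of the duals of $(LH_i)^{\oplus b}$, $H_iH_j$ and $H_iH_j^{-1}$, respectively. At a common zero, the real and imaginary parts of the $v_i$ would be $2h$ nonzero orthogonal vectors in $\ker M_x$. So there is no common zero, and

$$E(L):=\prod_i(1-LH_i)^b\prod_{i\le j}(1-H_iH_j)\prod_{i<j}(1-H_iH_j^{-1})=0$$

in $K(\mathbb{RP}^{d-1})\otimes\Lambda$, where $\Lambda=\mathbb Z[H_1,\dots,H_h]/\big((H_i-1)^a\big)_{i\le h}$.

Using $L^2=1$, write $E(L)=E_0+(L-1)E_1$ with $E_0,E_1\in\Lambda$. Then $E_0=0$ and $E_1\in2^f\Lambda$. Hence

$$E(-1)=E_0-2E_1\in2^{f+1}\Lambda. \tag{4}$$

Put $\alpha=a/2$, $\beta=b/2$ and $y_i=H_i+H_i^{-1}-2$. We have

$$(H_i-1)^2=H_iy_i,\qquad(1+H_i)^2=H_i(y_i+4),$$

$$1-H_i^2=H_i(y_i+2-2H_i),\qquad(1-H_iH_j)(1-H_iH_j^{-1})=H_i(y_i-y_j).$$

The ring $\mathbb Z[H_i^{\pm1}]$ is free over $\mathbb Z[y_i]$ with basis $1,H_i$. So $\Lambda$ has the $\mathbb Z$-basis $\prod_iy_i^{k_i}H_i^{\varepsilon_i}$, with $0\le k_i<\alpha$ and $\varepsilon_i\in\{0,1\}$. Up to a unit, $E(-1)$ equals

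$$\prod_i(y_i+4)^\beta(y_i+2-2H_i)\ \cdot\ \det\big[y_i^{\,h-j}\big]_{i,j=1}^h .$$

The coefficient of $\prod_iH_iy_i^{\alpha-i}$ in this expression is

$$(-2)^h\det\left[\binom{\beta}{\alpha-h-i+j}4^{\beta-\alpha+h+i-j}\right]=(-2)^h\,4^{h(\beta-\alpha+h)}\,P,$$

where $P>0$ is the integer in (3).

For each $i$, the inner product in (3) is a ratio of two products of equally many consecutive integers in $[1,b]$. For each power of two, the numbers of its multiples in the two runs differ by at most one. Thus $P$ has 2-adic valuation at most $h\log_2b$. The whole coefficient therefore has valuation at most

$$h(1+b-a+2h+\log_2b)<d/2\le f+1,$$

which contradicts (4). ■

### C.2. The Lower Bound

Let $m=d+s$ with $s<\sqrt{d/2}-\frac14\log_2d-4$. Fix $z_0$ with $w(z_0)>0$. Put $g_0=\Phi(z_0)$ and $A_j=g_0^{-1}\partial_j\Phi(z_0)$. For $x\in\mathbb S^{d-1}$, let $\varrho(x)$ be the rank of the $m\times d$ matrix with rows $(A_jx)^\top$. We first find an $x$ with

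$$m+\varrho(x)\le2p-1. \tag{5}$$

If $s\le-2$, any $x$ will do, because $\varrho(x)\le m$. Otherwise put

$$a=2\lfloor d/2\rfloor,\qquad b=2\lceil m/2\rceil,\qquad h=\lceil(s+3)/2\rceil .$$

Then $0\le b-a\le s+2$, $b\le2d$ and $2h\le s+4\le a$. Moreover,

$$2h(b-a+2h+1+\log_2b)\le(s+4)(2s+8+\log_2d)\le2\big(s+4+\tfrac14\log_2d\big)^2<d .$$

Keep the first $a$ columns of the matrix, and add a zero row if $m$ is odd. Lemma 5 gives a unit vector $x$ at which the kernel has dimension at least $s+3$. The kernel of the original matrix is at least as large. So $\varrho(x)\le d-s-3$, which is (5).

Fix this $x$. The derivative of $z\mapsto\Phi(z)x$ at $z_0$ has rank $\varrho=\varrho(x)$. Take a box centered at $z_0$, with sides $\sqrt\delta$ along the kernel of the derivative and sides $\delta$ along its orthogonal complement. By Taylor's theorem, $|\Phi(z)x-g_0x|=\mathcal O(\delta)$ on this box. Since $w$ is bounded below near $z_0$, for small $\delta$ we get

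$$\Pr_{g\sim\mu}\big(|gx-g_0x|\le\delta\big)\gtrsim\delta^{(m+\varrho)/2}\ge\delta^{\,p-1/2}. \tag{6}$$

Let $r_k\asymp k^p$ be the dimension of the polynomials of degree at most $k$ on $\mathbb S^{d-1}$. Let $f_k$ be their reproducing kernel at $g_0x$, so that

$$f_k(g_0x)=\|f_k\|_\infty=\|f_k\|_{L^2(\sigma)}^2=r_k .$$

Bernstein's inequality on great circles gives $f_k\ge r_k/2$ within geodesic distance $1/(2k)$ of $g_0x$. By (6),

$$\frac{\mathbb E_{g\sim\mu}f_k(gx)^2}{\mathbb E_{g\sim G}f_k(gx)^2}\gtrsim r_k\,k^{-p+1/2}\gtrsim\sqrt k .$$

Viewing $x$ as a point on the equator of $\mathcal X$, and $f_k$ as a polynomial in the first $d$ coordinates, proves (a). ■

### C.3. The Construction

Set

$$\gamma=\lceil\sqrt{d/2}\,\rceil,\quad t=\lceil2(d\log_2d)^{1/3}\rceil,\quad\nu=\lceil4d/t^2\rceil,\quad q=\lceil2\log_2d\rceil,\quad e=\gamma+t .$$

Since $t^2/4\ge\gamma$, we have

$$\nu\,t(t+1)/2>p+\nu\gamma. \tag{7}$$

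Choose matrices $B_I$, indexed by $I\in\{1,2\}^q$, that span the space $\mathfrak{so}(d)$ of real skew matrices. Define a multilinear map on $(\mathbb R^2)^q$ by

$$R(\omega)=\sum_IB_I\prod_{j=1}^q\omega_{j,I_j}.$$

Our parameter is $z=(\theta,\omega^{1},\dots,\omega^{2\nu})$, with $\theta\in\mathbb R^{p+e}$ and $\omega^l\in(\mathbb R^2)^q$. We put

$$A(z)=T(\theta)+Q(\theta)+\sum_{l=1}^{2\nu}R(\omega^{l}),\qquad\Phi(z)=\operatorname{Cay}(A(z)).$$

Here $T$ is linear and $Q$ is homogeneous quadratic, both with values in $\mathfrak{so}(d)$. The number of parameters is

$$m=p+\gamma+t+4\nu q=d+\sqrt{d/2}+\mathcal O\big((d\log d)^{1/3}\big).$$

To choose $T$ and $Q$, we complexify. Let $\Sigma=\{x\in\mathbb C^d:x^\top x=1\}$, and let $x^\perp$ be the complement of $x$ for the bilinear form. For $x\in\Sigma$, define

$$N_x=\{\theta\in\mathbb C^{p+e}:T(\theta)x=0\},\qquad Y_x=\{\xi\in x^\perp:\xi^\top T(\theta)x=0\text{ for all }\theta\}.$$

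If $\dim Y_x=c$, then $\dim N_x=e+c$. For $\xi\in Y_x$, let $Q_\xi$ be the quadratic form $\theta\mapsto\xi^\top Q(\theta)x$ on $N_x$. Call $\xi$ *bad* if $Q_\xi$ has corank at least $t$.

**Lemma 6** *There are real $T$ and $Q$ such that, for every $x\in\Sigma$, we have $\dim Y_x<\gamma$ and the bad vectors in $Y_x$ span a space of dimension less than $\nu$.*

**Proof** For $x\in\Sigma$, the map $B\mapsto Bx$ sends the complex skew matrices onto $x^\perp$. So, for fixed $x$, the complex $T$ with $\dim Y_x\ge\gamma$ have codimension $\gamma(e+\gamma)\ge2\gamma^2>p=\dim\Sigma$. Their union over $x$ therefore lies in a proper subvariety. Real points are Zariski dense, so we can fix a real $T$ outside it.

Now consider tuples $(x,\xi_1,\dots,\xi_\nu)$ with linearly independent $\xi_i\in Y_x$. They form a constructible set of dimension at most $p+\nu\gamma$. For each tuple, the linear map $Q\mapsto(Q_{\xi_1},\dots,Q_{\xi_\nu})$ is onto the $\nu$-tuples of quadratic forms on $N_x$. Hence the $Q$ for which every $\xi_i$ is bad have codimension $\nu t(t+1)/2$. By (7), their union over all tuples lies in a proper subvariety. We choose a real $Q$ outside it. ■

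**Lemma 7** *For every real unit vector $x$, the scheme $Z_x=\{z\in\mathbb C^m:A(z)x=0\}$ has dimension $m-p$ and a rational singularity at $0$.*

**Proof** Let $c=\dim Y_x$. If $c=0$, then $Z_x$ is smooth of dimension $m-p$ at $0$. So assume $c\ge1$.

*Step 1: degeneration.* Since $x$ and $T$ are real, $x^\perp$ is the orthogonal direct sum of $Y_x$ and the image of $\theta\mapsto T(\theta)x$. Let $P_Y$ and $P_T$ be the two projections. Write $B(z)=A(z)-T(\theta)$, and set

$$F^\tau(z)=\big(T(\theta)x+\tau^qP_TB(z)x,\ \ P_YB(z)x\big),\qquad\tau\in\mathbb C .$$

The substitution $(\theta,\omega)\mapsto(\tau^q\theta,\tau^2\omega)$ multiplies $T$ by $\tau^q$ and $B$ by $\tau^{2q}$. For $\tau\ne0$, it therefore identifies $(F^\tau)^{-1}(0)$ with $Z_x$ and fixes the origin.

By openness, applied to $(\tau,z)\mapsto(\tau,F^\tau(z))$, it is enough to prove the claim for $(F^0)^{-1}(0)$. This is the zero scheme of

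$$F:N_x\times\mathbb C^{4\nu q}\to Y_x,\qquad F(z)=P_YB(z)x .$$

By Lemma 4 and Fourier inversion, it suffices to show that $F(z)$ has an integrable characteristic function when $z$ is a standard complex Gaussian. By independence, this function is $\psi(\xi)\varphi(\xi)^{2\nu}$ for $\xi\in Y_x$, where

$$\psi(\xi)=\mathbb E\exp\big(i\operatorname{Re}Q_\xi(\theta)\big),\qquad\varphi(\xi)=\mathbb E\exp\big(i\operatorname{Re}\xi^\top R(\omega)x\big).$$

*Step 2: the multilinear factor.* For a standard Gaussian $\omega_j\in\mathbb C^2$ and $v\ne0$,

$$\mathbb E\exp(i\operatorname{Re}v^\top\omega_j)=\exp(-|v|^2/4)\le|v|^{-1},\qquad\mathbb E\,|v^\top\omega_j|^{-1}=\sqrt\pi\,|v|^{-1}.$$

Apply the first identity to the last argument of the form $\xi^\top R(\omega)x$, and the second to the remaining arguments in turn. Each time, bound $|v|$ from below by the modulus of the coordinate that contains the largest coefficient of the form. This gives

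$$0\le\varphi(\xi)\lesssim\Big(\max_I|\xi^\top B_Ix|\Big)^{-1}.$$

The vectors $B_Ix$ span $x^\perp$, and $\varphi\le1$. Hence $\varphi(\xi)\lesssim(1+|\xi|)^{-1}$.

*Step 3: the quadratic factor.* In a suitable unitary basis, $Q_\xi(\theta)=\sum_js_j\theta_j^2$, where the $s_j$ are the singular values of $Q_\xi$. Therefore

$$\psi(\xi)=\prod_j(1+s_j^2)^{-1/2}>0 .$$

Let $V$ be the span of the bad vectors, and let $W$ be its Hermitian complement in $Y_x$. For nonzero $\xi\in W$, the rank of $Q_\xi$ exceeds $e+c-t=\gamma+c>2c$. By compactness of the unit sphere of $W$, we get $\psi(\xi)\lesssim(1+|\xi|)^{-2c-1}$ on $W$. Since $W$ has real dimension at most $2c$, it follows that $\int_W\psi<\infty$.

The same bound holds on every parallel slice. Indeed, $\psi$ is a characteristic function, and a Gaussian has a nonnegative Fourier transform. So for $v\in V$ and $\eta>0$,

$$\int_W\psi(v+\xi)\exp(-\eta|\xi|^2)\,d\xi\ \le\ \int_W\psi(\xi)\exp(-\eta|\xi|^2)\,d\xi .$$

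As $\psi>0$, we may let $\eta\to0$. Combining this with Step 2,

$$\int_{Y_x}\psi\,\varphi^{2\nu}\ \lesssim\ \int_W\psi\ \cdot\int_V(1+|v|)^{-2\nu}\,dv\ <\ \infty,$$

because $V$ has real dimension at most $2\nu-2$. ■

### C.4. The Upper Bound

Consider $\Psi(x,z)=(x,\Phi(z)x)$. It is a morphism, defined over $\mathbb R$, from the open subset $\{\det(I-A(z))\ne0\}$ of $\Sigma\times\mathbb C^m$ to $\Sigma\times\Sigma$. Since

$$\Phi(z)x-x=2(I-A(z))^{-1}A(z)x,$$

its fiber through $(x,0)$ coincides with $Z_x$ near $0$. By Lemma 7, $\Psi$ is FRS at $(x,0)$ for every real unit vector $x$. By openness and compactness, the FRS locus contains $\mathbb S^{d-1}\times U$ for some real ball $U$ around $0$.

Let $z$ have a smooth density with compact support in $U$, and let $x\sim\sigma$ be independent of $z$. Apply the continuity theorem to the restriction of $\Psi$ to its FRS locus. It shows that $(x,\Phi(z)x)$ has a continuous density $\kappa(x,y)$ with respect to $\sigma\otimes\sigma$. Thus $\Phi(z)x$ has density $\kappa(x,\cdot)$ for almost every $x$, and by continuity for every $x$.

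Finally, take an equidistributed sequence $h_1,h_2,\dots$ in $SO(d)$. Let $\mu_N$ be the uniform mixture of the laws of $h_1\Phi(z),\dots,h_N\Phi(z)$. This is an $m$-parameter scheme, and under it $gx$ has density

$$\frac1N\sum_{i=1}^N\kappa(x,h_i^{-1}y)\ \longrightarrow\ \int_{SO(d)}\kappa(x,h^{-1}y)\,dh=1 .$$

By equicontinuity, the convergence is uniform in $(x,y)$. For large $N$ the density lies in $[1-\epsilon,1+\epsilon]$. This gives (1) on every orbit and proves (b). ■

## Appendix D. Proof of Theorem 2

**Reduction.** Let $D_\mu$ and $D_G$ be the averages of the representation of $G$ on $\mathcal F_k$ under $\mu$ and under Haar measure. The difference $\hat f_\mu-\hat f_G$ has mean zero and is orthogonal to the invariants. Hence

$$\mathcal R(\hat f_\mu)-\mathcal R(\hat f_G)=\frac1n\int_{\mathcal X}|(D_\mu-D_G)\phi(x)|^2f^\star(x)\,dx\le\frac{\|f^\star\|_\infty}n\,\|D_\mu-D_G\|_F^2,$$

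with equality for the uniform density.

The representation $\rho_\ell$ on spherical harmonics of degree $\ell\le k$ on $\mathbb S^{d-1}$ occurs $k-\ell+1$ times in $\mathcal F_k$. Letting $k\to\infty$, we see that the best constant in (2) is

$$C(\mu)=\sum_{\ell\ge1}\big\|\mathbb E_{g\sim\mu}\,\rho_\ell(g)\big\|_F^2 .$$

Now $1+C(\mu)$ is the squared Hilbert–Schmidt norm of the averaging operator on $L^2(\sigma)$. So $C(\mu)$ is finite exactly when $(x,gx)$, with $x\sim\sigma$, has a density $\kappa\in L^2(\sigma\otimes\sigma)$. In that case $C(\mu)=\|\kappa-1\|_2^2$. If $m<p$, the law of $(x,gx)$ is singular. Thus $m_{\rm risk}(d)\ge d-1$.

**Sufficiency of $d$ parameters.** For skew matrices $A_1,\dots,A_d$, put $A(z)=\sum_jz_jA_j$. For a unit vector $u$, let $M_u:\mathbb R^d\to u^\perp$ be the map $z\mapsto A(z)u$.

If the $A_j$ have independent standard Gaussian entries above the diagonal, then $M_u$ is a standard Gaussian $p\times(p+1)$ matrix. So $\det(M_uM_u^\top)^{1/2}$ is a product of independent chi variables with $2,\dots,d$ degrees of freedom, and its reciprocal has finite mean. We can therefore fix the $A_j$ so that

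$$\int\det(M_uM_u^\top)^{-1/2}\,d\sigma(u)<\infty .$$

Let $z$ be uniform on a ball where $\|A(z)\|\le1$, and put $g=\operatorname{Cay}(A(z))$. Let $z'$ be an independent copy, with corresponding $A'$ and $g'$. Then

$$g-g'=2(I-A)^{-1}(A-A')(I-A')^{-1}.$$

It follows that $|gx-g'x|\ge|M_u(z-z')|$, where $u$ is the unit vector along $(I-A')^{-1}x$. Given $z'$, the vector $u$ has a uniformly bounded density. Integrating over $z$ first, we obtain

$$\Pr\big(|gx-g'x|\le2\delta\big)\lesssim\delta^p\int\det(M_uM_u^\top)^{-1/2}\,d\sigma(u)\lesssim\delta^p .$$

Consequently, the densities obtained by smoothing $gx$ over caps of radius $\delta$ are bounded in $L^2(\sigma\otimes\sigma)$. A weak limit gives $\kappa\in L^2$.

Mixing $N$ independent Haar-random left translates of this scheme gives expected constant $C(\mu)/N$. So the constant can be made arbitrarily small.

**Necessity of $d$ parameters.** Suppose that $d$ is not a power of two, that $m=p$, and that $\kappa\in L^2$. Put

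$$M(z,x)=[\,x,\ A_1x,\ \dots,\ A_px\,],\qquad A_j=\Phi(z)^{-1}\partial_j\Phi(z).$$

The Jacobian of $z\mapsto\Phi(z)x$ is $|\det M(z,x)|$. Critical values form a null set, so the Jacobian is nonzero almost surely. The area formula then gives

$$\|\kappa\|_2^2\gtrsim\iint\frac{w(z)^2}{|\det M(z,x)|}\,dz\,d\sigma(x).$$

We show that the integral over $x$ diverges for each $z$ with $w(z)>0$.

Choose $0<j<d$ with $\binom dj$ odd. By Hopf (1941), every bilinear map $\mathbb R^{j+1}\times\mathbb R^{d-j+1}\to\mathbb R^d$ vanishes at some pair of unit vectors. Apply this to $(x,y)\mapsto M(z,x)y$, restricted to independent uniformly random subspaces of these dimensions. The product of the two unit spheres has dimension $d$, and the map is Lipschitz, uniformly over the subspaces. So for independent $x,y\sim\sigma$ and small $\delta$,

$$\Pr\big(|M(z,x)y|<\delta\big)\gtrsim\delta^d .$$

The volume of $\{y\in\mathbb R^d:|My|<1\}$ is proportional to $|\det M|^{-1}$. In polar coordinates,

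$$\int\frac{d\sigma(x)}{|\det M(z,x)|}\asymp\int_0^\infty\Pr\big(|M(z,x)y|<1/s\big)\,s^{d-1}\,ds=\infty,$$

which is the desired contradiction.

**The cases $d=2,4,8$.** Let $g$ be left multiplication by a uniformly random unit complex number, quaternion or octonion, parametrized by stereographic projection. This is a $(d-1)$-parameter scheme. Right multiplication by a unit $x$ is an isometry, so $gx$ is exactly uniform for every $x$. Hence $C(\mu)=0$. ■
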